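# The Exact Risk of Nonparametric Score Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel score estimators recover $\nabla\log p$ from samples by applying a spectral regularizer to an empirical integral operator. Their general convergence theorem, due to Zhou, Shi and Zhu (2020), is an upper bound for scores that lie in the hypothesis space. No admissible density meets this requirement when the kernel is curl-free. We replace it by finite Fisher information and compare each estimator with a linear filter in a sequence model. This gives a necessary and sufficient condition for the known rate. Under mild conditions it also gives the risk, up to a factor $1+o(1)$, of the KEF, Stein, SSGE and iterative estimators. For Matérn kernels on $\mathbb R^d$ we find the local minimax risk over all estimators, including its constant, and show that spectral estimators attain it.

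## 1 Introduction

Many learning algorithms need the score $s=\nabla\log p$ of a density that is available only through $M$ samples. Three kernel methods are in common use: the kernel exponential family estimator (KEF; Sriperumbudur et al., 2017), the Stein gradient estimator (Li and Turner, 2018), and its spectral variant (SSGE; Shi et al., 2018).

Zhou et al. (2020) identified these methods as spectral regularizations of one operator equation in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Their main result (Theorem 4.2 there) assumes the source condition $s=L^rf_0$, where $L$ is the integral operator, $f_0\in\mathcal H$ and $r\ge0$. For $\lambda=M^{-1/(2r+2)}$, and as far as the qualification of the regularizer allows, it states that

$$\|\hat s-s\|_\rho^2=O_p\big(M^{-\frac{2r+1}{2r+2}}\big),\qquad \|\hat s-s\|_{\mathcal H}^2=O_p\big(M^{-\frac r{r+1}}\big).\tag{1}$$

This does not say which densities have this rate, how large the error really is, or whether another estimator does better. Moreover, the hypothesis always fails for the curl-free kernels that those authors recommend (Proposition 3.2).

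Our results are as follows.

- **A characterization of the rate.** We extend the first bound in (1) to all $r>-1/2$ and show that, below saturation, it holds if and only if a spectral tail condition does (Theorem 4.2).
- **The exact risk.** We replace the upper bound by an asymptotic equality for each individual density (Theorem 4.3). For KEF and Stein, no source condition is needed.
- **The exact minimax constant.** For Matérn kernels we prove a lower bound over all estimators and match it, constant included, by spectral estimators (Theorem 4.6).

All three rest on a non-asymptotic linearization (Theorem 4.1).

**Notation.** The measure $\rho$ has density $p$ on an open set $\mathcal X\subset\mathbb R^d$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho;\mathbb R^d)$. The matrix-valued kernel $K$ has RKHS $\mathcal H$, and $K_x=K(\cdot,x)$. We put $\|f\|_\lambda^2=\|f\|_\rho^2+\lambda\|f\|_{\mathcal H}^2$. We write $a\sim b$ if $a/b\to1$. The constants $c,C$ may change from line to line.

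## 2 Background

### 2.1 Spectral Score Estimators

Let $Lf=\mathbb E[K_xf(x)]$, $\xi_x=\operatorname{div}_xK_x^{\mathsf T}$ and $\zeta=\mathbb E\xi_x$. Let $\hat L$ and $\hat\zeta$ be the corresponding averages over i.i.d. samples $x^1,\dots,x^M$ from $\rho$. The estimators of Zhou et al. (2020) are

$$\hat s=-g_\lambda(\hat L)\hat\zeta.\tag{2}$$

We assume the following throughout.

**Assumption 2.1.** The density $p$ is positive and $C^1$ on $\mathcal X$, and $\|s\|_\rho<\infty$. The kernel is continuous, with $\operatorname{tr}K(x,x)\le\kappa^2$. Finally, $\xi_x\in\mathcal H$, $\mathbb E\|\xi_x\|_{\mathcal H}^2<\infty$, and $\eta_x:=\xi_x+K_xs(x)$ has mean zero.

The hypotheses of (1) imply this assumption. If $\mathcal X=\mathbb R^d$ and $K$ is translation invariant and $C^2$, only its first sentence needs checking. Indeed, $\langle\eta_x,f\rangle_{\mathcal H}=\operatorname{div}(pf)(x)/p(x)$, and $pf\in W^{1,1}$ for $f\in\mathcal H$.

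### 2.2 Related Work

**Kernel score estimators.** Sriperumbudur et al. (2017) obtain the first exponent in (1) for KEF. They also treat scores outside the RKHS, so the upper bound for $r<0$ is known for that estimator. Yuan et al. (2026) analyse a subsampled variant under source conditions and note that these exclude Gaussian data when the kernel is Gaussian. These results are upper bounds.

**Minimax score estimation.** Wibisono et al. (2024) determine the rate for Lipschitz scores up to logarithms. Bonis et al. (2026) reach the classical rate of derivative estimation on the torus by penalized score matching. Neither work gives constants. Exact constants go back to Pinsker (1980), with density versions by Efromovich and Pinsker (1982) and local versions by Golubev (1991). We use Pinsker's filter and prior, and the van Trees approach of Belitser and Levit (1995).

**Regression and inverse problems.** Li et al. (2024) prove exact error curves for analytic filters in kernel regression; see also Velikanov et al. (2024). Regression analyses condition on the design. That is not possible here, because $\hat L$ and $\hat\zeta$ are both functions of the design alone. Spectral tail conditions characterize rates when the operator is known (Neubauer, 1997; Hohage and Weidling, 2017). We also use weighted operator concentration as in Caponnetto and De Vito (2007), and the Fourier representation of operator differences (see Aleksandrov and Peller, 2016).

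## 3 Linearized Score Estimators

### 3.1 A Sequence Model

Let $(\mu_j,e_j)_{j\ge1}$ be the eigenpairs of $L$, with $(e_j)$ orthonormal in $L^2(\rho)$. Then $(\sqrt{\mu_j}e_j)$ is an orthonormal basis of $\mathcal H$. Define

$$a_j=\langle s,e_j\rangle_\rho,\qquad v_j=\mathbb E\langle\eta_x,e_j\rangle_{\mathcal H}^2 .$$

For $C^2$ kernels, $v_j=\mathbb E(\operatorname{div}e_j+e_j\cdot s)^2$. Note that $\sum_j\mu_jv_j=\mathbb E\|\eta_x\|^2_{\mathcal H}<\infty$. We add an index $j=0$, with $\mu_0=v_0=0$ and with $a_0$ the $L^2(\rho)$ distance from $s$ to $\mathcal H$.

With $\bar\eta=\frac1M\sum_i\eta_{x^i}$, the *linearized estimator* is $\tilde s=-g_\lambda(L)(\zeta+\bar\eta)$. Put $F_j=\mu_jg_\lambda(\mu_j)$. Then $\tilde s=\sum_{j\ge1}F_j(a_j-\langle\bar\eta,e_j\rangle_{\mathcal H})e_j$, so

$$\mathcal R:=\mathbb E\|\tilde s-s\|_\rho^2=\sum_{j\ge0}\Big[(1-F_j)^2a_j^2+F_j^2\frac{v_j}M\Big].\tag{3}$$

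The signal and the noise are described by

$$A(\tau)=\sum_{\mu_j\le\tau}a_j^2,\qquad V(\tau)=\sum_{\mu_j>\tau}v_j .$$

We also set $\|f\|_{(b)}^2=\sum_{j\ge1}\mu_j^{-b}\langle f,e_j\rangle_\rho^2$ on the $L^2(\rho)$ closure of $\mathcal H$, and $\|f\|_{(b)}=\infty$ elsewhere. The source condition then reads $\|s\|_{(2r+1)}<\infty$, which makes sense for all $r>-1/2$.

### 3.2 Regularization Schemes

**Definition 3.1.** Let $g_\lambda:[0,\kappa^2]\to\mathbb R$ be Borel, for $0<\lambda\le\kappa^2$. Its *profile* is $\phi_\lambda(u)=(\sigma+\lambda)g_\lambda(\sigma)$, where $u=\lambda/(\sigma+\lambda)$.

- The family is a *regularizer of qualification* $q>0$ if $|\phi_\lambda|\le C$ and $|1-\sigma g_\lambda(\sigma)|\le Cu^q$, uniformly in $\lambda$.
- It is *smooth* if, for small $\lambda$, the profiles extend to a bounded family in $C^2[0,1]$.
- It has a *scaling limit* if, for some finite $S\subset(0,1]$, the profiles converge as $\lambda\to0$ to a continuous function, locally uniformly on $(0,1]\setminus S$. We then put $F(y)=\lim_{\lambda\to0}\lambda y\,g_\lambda(\lambda y)$.

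The first notion is that of Bauer et al. (2007), except that $q$ need not be maximal. Let $\phi^{(n)}=1+u+\dots+u^{n-1}$ be the profile of iterated Tikhonov regularization. Treating $u\le1/2$ and $u>1/2$ separately gives

$$|\phi_\lambda-\phi^{(n)}|\le Cu^q\qquad\text{for each integer }n\ge q.\tag{4}$$

The usual regularizers all have scaling limits.

| Regularizer | $F(y)$ |
|---|---|
| Tikhonov, $(\sigma+\lambda)^{-1}$ (KEF) | $y/(1+y)$ |
| Truncated Tikhonov, $\mathbf 1_{\sigma>0}(\sigma+\lambda)^{-1}$ (Stein) | $y/(1+y)$ |
| Spectral cut-off (SSGE) | $\mathbf 1_{y\ge1}$ |
| Landweber, with step $\gamma\le\kappa^{-2}$ | $1-e^{-\gamma y}$ |
| $\nu$-method, with $\kappa\le1$ | $1-\Gamma(2\nu+\frac12)\,y^{1/4-\nu}J_{2\nu-1/2}(2\sqrt y)$ |

The last row is the Mehler–Heine formula for the Jacobi polynomials that define the method (Engl et al., 1996, Section 6.3). Tikhonov and iterated Tikhonov regularization are smooth. So is the Landweber iteration, because its residual $(1-\gamma\lambda y)_+^{\lfloor1/\lambda\rfloor}$ and the first three $y$-derivatives of that residual are $O(e^{-cy})$.

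### 3.3 Hypothesis Spaces

**Proposition 3.2.** Let $K(x,y)=-\nabla^2\varphi(x-y)$, with $\varphi$ positive definite and $C^2$. Suppose that $\mathcal X=\mathbb R^d$, or that $p$ tends to zero at every boundary point of $\mathcal X$. Then $s\notin\mathcal H$.

*Proof.* Every element of $\mathcal H$ is the gradient of a function in the RKHS of $\varphi$, and such functions are bounded. So $s\in\mathcal H$ would make $p$ bounded away from zero on each component of $\mathcal X$. This contradicts integrability or the boundary condition. ∎

Assumption B.3 of Zhou et al. (2020) imposes this boundary condition for every nonzero kernel of this form.

Fix $m>1+d/2$ and give $H^m(\mathbb R^d)$ the Fourier weight $(1+|k|^2)^m$. The *diagonal Matérn kernel* has $\mathcal H=(H^m)^d$. The *curl-free Matérn kernel* has $\mathcal H=\nabla H^{m+1}$, with $\|\nabla\Phi\|_{\mathcal H}=\|\Phi\|_{H^{m+1}}$. For these kernels we use the tail condition

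$$\int(1+|s|^2)\,p\,p_-^{d/(2m)-1}\,dx<\infty,\qquad p_-(x)=\min_{|y-x|\le1}p(y).\tag{T}$$

**Proposition 3.3.** Under (T), both Matérn kernels satisfy $V(\tau)\sim\Lambda_p\tau^{-\theta}$ as $\tau\to0$, where

$$\theta=\frac{d+2}{2m},\qquad\Lambda_p=\frac{|\mathbb S^{d-1}|}{(2\pi)^d(d+2)}\int p^\theta dx .$$

This is a divergence analogue of the leverage score asymptotics of Pauwels et al. (2018). It is proved in Appendix B.1.

## 4 Theoretical Properties

The proofs for this section are in Appendices A and B. Put $u_j=\lambda/(\mu_j+\lambda)$ and

$$\beta_q=\sum_{j\ge0}u_j^{2q}a_j^2,\qquad\mathcal D=\sum_j(1-u_j)v_j,\qquad W(\omega)=\sum_j\omega(u_j)^2(1-u_j)\Big(a_j^2+\frac{v_j}M\Big).$$

The size of the remainder is governed by

$$\epsilon^2=\frac{81\kappa^2\log M}{M\lambda},\qquad\mathcal E=\frac{\kappa^2}{M\lambda}\beta_1+\epsilon^2\frac{\mathcal D}M .$$

**Theorem 4.1 (Linearization).** Let $M\ge3$, $\lambda\le\kappa^2$ and $\epsilon\le1/2$. Suppose that $|\phi_\lambda-\psi|\le\omega:=|\chi|+\delta u^q$, where $\psi,\chi\in C^2[0,1]$, $\delta\ge0$ and $q>0$. Then

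$$\mathbb E\|\hat s-\tilde s\|_\lambda^2\le C_q\Big[\big(\|\psi\|_{C^2}+\|\chi\|_{C^2}+\delta\big)^2\mathcal E+W(\omega)\Big],$$

where $C_q$ depends only on $q$.

*Proof outline.* The estimator is $\phi_\lambda(\hat U)$ applied to the Tikhonov estimator, where $\hat U=\lambda(\hat L+\lambda)^{-1}$. The resolvent identity linearizes the Tikhonov estimator, and Duhamel's formula linearizes smooth functions of $\hat U$. The rough part $\phi_\lambda-\psi$ is dominated by $\omega$ in the spectral calculus of $\hat U$.

For a smooth regularizer one may take $\omega=0$. For any regularizer one may take $\omega=Cu^q$, by (4).

**Theorem 4.2 (Characterization of the rate).** Let $g_\lambda$ be any regularizer of qualification $q$. Let $r>-1/2$ and $\lambda=M^{-1/(2r+2)}$.

1. If $r<q-1/2$, then
$$\mathbb E\|\hat s-s\|_\rho^2=O\big(M^{-\frac{2r+1}{2r+2}}\big)\iff A(\tau)=O(\tau^{2r+1})\text{ as }\tau\to0 .$$
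2. Suppose that $\|s\|_{(2r+1)}<\infty$. Then the first bound in (1) holds in expectation for $r\le q-1/2$, and the second for $0\le r\le q$. In each case $O$ becomes $o$ when the upper constraint on $r$ is strict.

Part 2 contains (1). It also shows that, below saturation, (1) is not tight for any density satisfying its hypothesis.

To state the true risk we use two conditions, neither of which is needed in all cases.

- **(A)** $A$ is regularly varying at $0$ with index $b>0$.
- **(V)** $V$ is regularly varying at $0$ with index $-\theta$, where $0<\theta<1$.

**Theorem 4.3 (Exact risk).** Let $g_\lambda$ have qualification $q$, and suppose that not all $v_j$ vanish. Let $\lambda\to0$ with $M\lambda/\log M\to\infty$. Then

$$\mathbb E\|\hat s-s\|_\rho^2\sim\sum_{j\ge0}\Big[(1-F_j)^2a_j^2+F_j^2\frac{v_j}M\Big]$$

in each of the following cases.

1. The regularizer is Tikhonov or truncated Tikhonov, and either $M\lambda^2\ge\log M$ or (V) holds.
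2. The regularizer is smooth, $s\in\mathcal H$, and either $M\lambda^2\ge\log M$ or (V) holds.
3. The regularizer has a scaling limit, and (A) and (V) hold with $b<2q$.

In case 3 the risk is asymptotic to $c_AA(\lambda)+c_VV(\lambda)/M$, where

$$c_A=b\int_0^\infty(1-F(y))^2y^{b-1}dy,\qquad c_V=\theta\int_0^\infty F(y)^2y^{-\theta-1}dy .$$

If in that case $b>1$, then $\mathbb E\|\hat s-s\|_{\mathcal H}^2$ is asymptotic to the sum (3) over $j\ge1$ with its $j$-th term divided by $\mu_j$.

The choice $\lambda=M^{-1/(2r+2)}$ with $r>0$ satisfies $M\lambda^2\ge\log M$ for large $M$. So cases 1 and 2 apply in the setting of (1) with no assumption on eigenvalue decay.

**Remark 4.4 (KEF and Stein).** Take either Matérn kernel and any density satisfying (T). Case 1 and Proposition 3.3 give

$$\mathbb E\|\hat s-s\|_\rho^2\sim\beta_1+\Gamma(1+\theta)\Gamma(2-\theta)\frac{\Lambda_p}{M\lambda^\theta}.$$

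Thus the truncation made by the Stein estimator has no first-order effect. Also, in fixed dimension the curl-free constraint leaves the leading variance unchanged and affects only the bias.

**Remark 4.5 (SSGE).** Spectral cut-off has $c_A=c_V=1$. Tikhonov regularization has $c_A=\Gamma(1+b)\Gamma(2-b)$ and $c_V=\Gamma(1+\theta)\Gamma(2-\theta)$. By strict log-convexity of $\Gamma$, we have $c_V<1$, and $c_A\le1$ when $b\le1$. In that range Tikhonov regularization is strictly better than cut-off, despite its lower qualification. By Proposition 3.2, no other range occurs for curl-free kernels.

We now compare with arbitrary estimators. Fix a density $p_0$ with score $s_0$, and compute $\|\cdot\|_{(b)}$ under $p_0$. Let $\delta_M\to0$ more slowly than every negative power of $M$. For $R>0$, define the local source class

$$\mathcal P_M=\big\{p:\ \|\log(p/p_0)\|_{C^1}\le\delta_M,\ \ \|\nabla\log p-s_0\|_{(b)}\le R\big\}.$$

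**Theorem 4.6 (Exact minimax risk).** Take either Matérn kernel and $1-\theta<b<1$. Let $p_0$ satisfy (T) and $\|s_0\|_{(b)}<\infty$. Then

$$\inf_{\check s}\sup_{p\in\mathcal P_M}\mathbb E_p\|\check s-\nabla\log p\|_{L^2(p)}^2\sim\frac{b+\theta}\theta R^2\lambda_*^b,\qquad\lambda_*=\Big(\frac{b\,\theta\,\Lambda_{p_0}}{(b+\theta)(b+2\theta)R^2M}\Big)^{\frac1{b+\theta}},$$

where the infimum is over all estimators. For every $\gamma>0$, an estimator (2) with a smooth regularizer and $\lambda=\lambda_*$ is asymptotically within a factor $1+\gamma$ of this value.

With $\alpha=mb$, the order is the classical $M^{-2\alpha/(2\alpha+d+2)}$, and every $\alpha>0$ arises for some admissible $m$. The contribution here is the constant, and the fact that the family (2) reaches it. The estimator uses $p_0$ only through the number $\Lambda_{p_0}$.

## 5 Examples

We use the identity

$$\beta_{1/2}=\inf_{f\in\mathcal H}\big(\|s-f\|_\rho^2+\lambda\|f\|_{\mathcal H}^2\big).\tag{5}$$

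**Example 5.1 (Gaussian mixtures).** For a finite Gaussian mixture, all derivatives of $\log p$ grow at most polynomially, and (T) holds. In (5), take $f$ to be the gradient of $\log p$ smoothly cut off at radius $C\sqrt{\log(1/\lambda)}$. For either Matérn kernel this gives $\beta_{1/2}=O(\lambda\log^C(1/\lambda))$. Hence $\|s\|_{(b)}<\infty$ for every $b<1$, and Theorem 4.6 applies around every such mixture.

**Example 5.2 (Student densities).** Let $p\propto(1+|x|^2)^{-a/2}$, with $a>2m$ and $d\ge3$, and take the diagonal Matérn kernel. Since $\|f\|_{\mathcal H}\ge\|f\|_{L^2(dx)}$, (5) is at least $\int\frac{\lambda p}{p+\lambda}|s|^2dx$. The field $f=ps/(p+\lambda)$ attains this bound asymptotically, because its derivatives are $O\big((1+|x|)^{-2}p/(p+\lambda)\big)$.

So $\beta_{1/2}\sim C\lambda^b$ with $b=1-(d-2)/a$. The last step of Appendix B.1, applied to the weights $u_ja_j^2$, gives (A). Case 3 of Theorem 4.3 therefore covers every regularizer in the table, with $\nu\ge1/2$.

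**Example 5.3 (Gaussian data and kernel).** Let $\rho=\mathcal N(0,I_d)$ and $K=e^{-|x-y|^2/(2h^2)}I_d$. Put $w=\sqrt{1+4/h^2}$ and $z=(w-1)/(w+1)$. Let $H_\alpha$ be the orthonormal Hermite functions with Gaussian factor $e^{-w|x|^2/4}$. The eigenfields are $p^{-1/2}H_\alpha$ times the coordinate vectors, with eigenvalues $(1-z)^dz^{|\alpha|}$ (Rasmussen and Williams, 2006, Section 4.3.1). Hence

$$v_{\alpha,i}=\|\partial_iH_\alpha-x_iH_\alpha/2\|_2^2=\tfrac12(w+w^{-1})(\alpha_i+\tfrac12)+\tfrac12 .$$

Mehler's formula gives $\sum a_{\alpha,i}^2y^{|\alpha|}=d\cdot y\big(\frac{1-z^2}{1-z^2y^2}\big)^{1+d/2}$. So $\beta_q=O(\lambda\log^{d/2}(1/\lambda))$ for $q>1/2$.

Take $\lambda=(\log M)^{5/4}/M$. Since $\sum_ju_j^q(1-u_j)v_j=O(\log^dM)$, each of $W(u^q)$, $\mathcal E$ and $\mathcal R-V(\lambda)/M$ is $o(\log^{d+1}M/M)$. By Theorem 4.1 and (4), *every* regularizer of qualification above $1/2$ satisfies

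$$\mathbb E\|\hat s-s\|_\rho^2\sim\frac{w+w^{-1}}{2(d+1)(d-1)!}\cdot\frac1M\Big(\frac{\log M}{\log(1/z)}\Big)^{d+1}.$$

The bound (1) does not apply here, since the score is unbounded.

## 6 Conclusion

To first order, kernel score estimators are linear filters whose noise is given by the Stein operator. This determines when the known rate holds, what the risk is, and, for Matérn kernels, the best possible local constant. Our bounds are in expectation; we do not prove exponential tails such as those in the appendix of Zhou et al. (2020). We also do not treat a data-driven choice of $\lambda$, or $\lambda$ of smaller order than $\log M/M$.

## Appendix A. Error Bounds

### A.1 Proof of Theorem 4.1

Put $N=\kappa^2/\lambda$, so that $1\le N\le M/16$. Put $\Theta=\|\psi\|_{C^2}+\|\chi\|_{C^2}+\delta$. Write $L_\lambda=L+\lambda$, $\hat L_\lambda=\hat L+\lambda$, $U=\lambda L_\lambda^{-1}$ and $\hat U=\lambda\hat L_\lambda^{-1}$. Note that $\|f\|_\lambda=\|L_\lambda^{1/2}f\|_{\mathcal H}$. Define

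$$\hat t=-\hat L_\lambda^{-1}\hat\zeta,\qquad t=-L_\lambda^{-1}\zeta,\qquad w=L_\lambda^{-1}\bar\eta,\qquad\tilde t=t-w .$$

Then $\hat s=\phi_\lambda(\hat U)\hat t$ and $\tilde s=\phi_\lambda(U)\tilde t$. Expanding in the basis $(e_j)$ gives

$$\mathbb E\|h(U)\tilde t\|_\lambda^2=W(h),\qquad\mathbb E\|w\|_\lambda^2=\mathcal D/M,\qquad\|Ut\|_\rho^2\le\|t-s\|_\rho^2=\beta_1 .$$

**Step 1: a good event.** Let $Z_i=L_\lambda^{-1/2}K_{x^i}K_{x^i}^*L_\lambda^{-1/2}$ and $X_i=(Z_i-\mathbb EZ_i)/M$. Since $0\preceq Z_i\preceq N$, we have $\|X_i\|\le N/M\le\epsilon/2$ and $\sum_i\mathbb EX_i^2\preceq\frac NML_\lambda^{-1}L$. Raising the top eigenvalue of $L_\lambda^{-1}L$ to $1$ gives a variance bound of norm $N/M$ and trace at most $2N^2/M$. By Lemma C.1,

$$\mathbb P\Big(\Big\|\sum_{i\ge2}X_i\Big\|>\frac\epsilon2\Big)\le16N\exp\Big(-\frac{M\epsilon^2}{9N}\Big)\le M^{-8}.\tag{6}$$

Let $G=\{\|\sum_{i\ge1}X_i\|\le\epsilon\}$. Its complement lies in the event in (6), which is independent of $x^1$. Write $\|f\|_G^2=\mathbb E[\mathbf 1_G\|f\|_\lambda^2]$.

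On $G$ we have $\frac12L_\lambda\preceq\hat L_\lambda\preceq\frac32L_\lambda$. Functions of $\hat U$ commute with $\hat L_\lambda$, so on $G$

$$|h|\le|h_1|+|h_2|\ \Longrightarrow\ \|h(\hat U)f\|_\lambda\le\sqrt3\big(\|h_1(\hat U)f\|_\lambda+\|h_2(\hat U)f\|_\lambda\big).\tag{7}$$

Also $\|\hat L_\lambda^{-1}f\|_\lambda\le2\|L_\lambda^{-1/2}f\|_{\mathcal H}$ on $G$.

Put $B=\hat L_\lambda^{-1}(\hat L-L)$, so that $\hat U-U=-BU$. On $G$, $\|Bf\|_\lambda\le2\epsilon\|f\|_\lambda$ for all $f$. For deterministic $f$, the variance formula for an i.i.d. mean gives $\|Bf\|_G^2\le4(N/M)\|f\|_\rho^2$. We apply the first bound to the part coming from $w$ and the second to the part coming from $t$, and obtain

$$\|BUh(U)\tilde t\|_G\le3\sqrt{\mathcal E}\qquad\text{whenever }|h|\le1.\tag{8}$$

These bounds also hold in the complexification of $\mathcal H$.

**Step 2: the Tikhonov estimator.** Let $z=\frac1M\sum_iK_{x^i}(t-s)(x^i)+\lambda t$. Then $\mathbb Ez=Lt+\zeta+\lambda t=0$, so $\mathbb E\|L_\lambda^{-1/2}z\|_{\mathcal H}^2\le(N/M)\beta_1$. We have $\hat t-t=-\hat L_\lambda^{-1}(\bar\eta+z)$ and $\hat L_\lambda^{-1}\bar\eta=w-Bw$. Therefore

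$$\hat t-\tilde t=Bw-\hat L_\lambda^{-1}z,\qquad\|\hat t-\tilde t\|_G\le3\sqrt{\mathcal E}.$$

**Step 3: smooth functions.** Extend $h\in C^2[0,1]$ to a $C^2$ function supported in $[-1,2]$, with comparable norm. Write $h(u)=\int e^{i\tau u}\check h(\tau)d\tau$. By Cauchy–Schwarz and Plancherel, $\int|\tau\check h(\tau)|d\tau\le C\|h\|_{C^2}$. Duhamel's formula gives

$$h(\hat U)-h(U)=-i\int\check h(\tau)\int_0^\tau e^{i(\tau-\tau')\hat U}BUe^{i\tau'U}\,d\tau'\,d\tau .$$

By (7), (8) and Minkowski's inequality,

$$\|(h(\hat U)-h(U))\tilde t\|_G\le C\|h\|_{C^2}\sqrt{\mathcal E},\qquad\|(h(\hat U)-h(U))f\|_\lambda\le C\|h\|_{C^2}\,\epsilon\|f\|_\lambda\ \text{ on }G.\tag{9}$$

Together with Step 2, this gives

$$\|h(\hat U)\hat t-h(U)\tilde t\|_G\le C\|h\|_{C^2}\sqrt{\mathcal E}.\tag{10}$$

**Step 4: powers.** Write $q=n+\gamma$, with $n\ge0$ an integer and $0<\gamma\le1$. Since $|1-2\gamma|\le1$, the Löwner–Heinz inequality gives, on $G$,

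$$\|\hat U^\gamma f\|_\lambda^2\le2\lambda^{2\gamma}\langle f,\hat L_\lambda^{1-2\gamma}f\rangle_{\mathcal H}\le4\lambda^{2\gamma}\langle f,L_\lambda^{1-2\gamma}f\rangle_{\mathcal H}=4\|U^\gamma f\|_\lambda^2 .$$

Take $f=\hat U^n\hat t$ and use (10) with $h=u^n$. Then

$$\|\hat U^q\hat t\|_G\le2W(u^q)^{1/2}+C_q\sqrt{\mathcal E}.\tag{11}$$

**Step 5: the bound on $G$.** Decompose

$$\hat s-\tilde s=(\phi_\lambda-\psi)(\hat U)\hat t+\big[\psi(\hat U)\hat t-\psi(U)\tilde t\big]-(\phi_\lambda-\psi)(U)\tilde t.\tag{12}$$

By (7), the first term has norm at most $\sqrt3(\|\chi(\hat U)\hat t\|_G+\delta\|\hat U^q\hat t\|_G)$. By (10) and (11), this is at most $C_q(W(\omega)^{1/2}+\Theta\sqrt{\mathcal E})$. The second term is bounded by (10), and the third by $W(\omega)^{1/2}$.

**Step 6: the complement of $G$.** Let $Y(x)=2\|\eta_x\|_{\mathcal H}+\kappa|s(x)|+\kappa\|s\|_\rho$. Since $|g_\lambda|\le\Theta/\lambda$,

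$$\|\hat s\|_\lambda+\|\tilde s\|_\lambda\le\frac{\sqrt2\kappa\Theta}\lambda\cdot\frac1M\sum_iY(x^i).$$

We have $\mathbb E\|\eta_x\|_{\mathcal H}^2\le2\kappa^2\mathcal D$ and $\|s\|_\rho^2\le4N^2\beta_1$. By Jensen's inequality, exchangeability and (6),

$$\mathbb E\big[\mathbf 1_{G^c}\|\hat s-\tilde s\|_\lambda^2\big]\le\frac{2\kappa^2\Theta^2}{\lambda^2}M^{-8}\,\mathbb EY^2\le C\Theta^2M^{-8}(N^2\mathcal D+N^4\beta_1)\le C\Theta^2\mathcal E .\qquad∎$$

### A.2 Proof of Theorem 4.2

Put $b=2r+1$, so that $1/(M\lambda)=\lambda^b$ and $\epsilon\to0$. By dominated convergence, $\lambda\mathcal D=\sum_ju_j\mu_jv_j\to0$. Hence $\mathcal E+\mathcal D/M=O(\lambda^b)$, and this quantity is $o(\lambda^b)$ if $a_0=0$.

**Upper bounds.** Both $\mathcal R$ and $W(u^q)$ are at most $C(\beta_q+\mathcal D/M)$. Theorem 4.1 and (4) give

$$\mathbb E\|\hat s-s\|_\rho^2\le C(\beta_q+\mathcal D/M+\mathcal E).$$

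A dyadic decomposition gives

$$\beta_q\le A(\lambda)+\sum_{k\ge0}2^{-2qk}A(2^{k+1}\lambda),\tag{13}$$

which proves sufficiency in part 1. If $\|s\|_{(b)}<\infty$ and $b\le2q$, then $\beta_q\le\lambda^b\sum_ju_j^{2q-b}\mu_j^{-b}a_j^2$. This is $O(\lambda^b)$, and it is $o(\lambda^b)$ if $b<2q$.

For the RKHS norm, use

$$\sqrt\lambda\|f\|_{\mathcal H}=\|\hat L_\lambda^{1/2}\hat U^{1/2}f\|_{\mathcal H}=\|U^{1/2}f\|_\lambda$$

on the first and third terms of (12). Then (11) and Step 6 give

$$\lambda\,\mathbb E\|\hat s-\tilde s\|_{\mathcal H}^2\le C\big(W(u^{q+1/2})+\mathcal E\big)\le C(\beta_{q+1/2}+\mathcal D/M+\mathcal E).$$

Direct expansion gives

$$\lambda\,\mathbb E\|\tilde s-s\|_{\mathcal H}^2\le C\lambda^b\sum_ju_j^{2q-2r}\mu_j^{-b}a_j^2+C\mathcal D/M .$$

For $0\le r\le q$ both right-hand sides are $O(\lambda^b)$, and they are $o(\lambda^b)$ if $r<q$. This proves part 2.

**Necessity.** Suppose that the risk is $O(\lambda^b)$. Fix $c\in(0,1/4)$. Let $\chi:[0,1]\to[0,1]$ be $C^2$, equal to $1$ for $u\ge1/(1+c)$ and to $0$ for $u\le1/(1+2c)$.

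Project $\hat s-s$ onto the orthogonal complement of $\{e_j:\mu_j>c\lambda\}$ in $L^2(\rho)$. This gives

$$A(c\lambda)\,\mathbb P(G)\le C\lambda^b+2\|\chi(U)\hat s\|_G^2 .$$

Now write

$$\chi(U)\hat s=\phi_\lambda(\hat U)\chi(\hat U)\hat t-(\chi(\hat U)-\chi(U))\big(\tilde t+(\hat s-\tilde t)\big).$$

For the first term, use (7), (10) and $W(\chi)\le2cA(2c\lambda)+\mathcal D/M$. For the second, use (9) and the bound $\mathbb E\|\hat s-\tilde t\|_\lambda^2\le C(\beta_{q'}+\lambda^b)$, where $q'=\min(q,1)$. That bound follows from Theorem 4.1, since $|\phi_\lambda-1|\le Cu^{q'}$. We obtain

$$A(c\lambda)\le C_1c\,A(2c\lambda)+C_c\lambda^b\big(1+\beta_{q'}\log(1/\lambda)\big),$$

with $C_1$ independent of $c$. Choose $c$ so that $C_1c\le4^{-b}/2$.

Consecutive values of $\lambda$ have ratio tending to $1$. So for every small $\tau$ there is an $M$ with $\tau\le c\lambda\le2\tau$. Since $\beta_{q'}$ is bounded,

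$$A(\tau)\le\tfrac12\,4^{-b}A(4\tau)+C\tau^{b'}$$

holds with $b'=b/2$. Iterating this inequality gives $A(\tau)=O(\tau^{b'})$. By (13), $\beta_{q'}\log(1/\lambda)$ is then bounded. The inequality therefore holds with $b'=b$, and a second iteration gives $A(\tau)=O(\tau^b)$. ∎

### A.3 Proof of Theorem 4.3

By the triangle inequality, it suffices to prove $\mathbb E\|\hat s-\tilde s\|_\rho^2=o(\mathcal R)$. By Definition 3.1, there is $T\ge1$ such that $F_j\ge1/2$ for $\mu_j>T\lambda$ and $|F_j|\le1/2$ for $\mu_j\le\lambda/T$. Thus, for small $\lambda$,

$$4\mathcal R\ge A(\lambda/T)+V(T\lambda)/M\ge c/M.\tag{14}$$

If $M\lambda^2\ge\log M$, then $\epsilon^2\mathcal D\le81\kappa^2\lambda\mathcal D\to0$. If (V) holds, Lemma C.2 gives

$$\mathcal D\le V(\lambda)+\sum_{k\ge0}2^{-k}V(2^{-k-1}\lambda)=O(V(\lambda))=O(M\mathcal R).$$

In both situations $\epsilon^2\mathcal D/M=o(\mathcal R)$.

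**Case 1.** Here $\beta_1\le\mathcal R$, so $\mathcal E=o(\mathcal R)$. Theorem 4.1 with $\omega=0$ settles the Tikhonov regularizer.

The truncated estimator is $\hat t-P\hat t$, where $P=\mathbf 1_{\{1\}}(\hat U)$ projects onto $\ker\hat L$. Let $G'$ be the good event for the parameter $\lambda'=4\epsilon^2\lambda$, whose value of $\epsilon$ is $1/2$. On $G'$, every $f\in\ker\hat L$ satisfies $\|f\|_\rho^2\le\lambda'\|f\|_{\mathcal H}^2\le4\epsilon^2\|f\|_\lambda^2$. Since $\mathbf 1_{\{1\}}(u)\le u$, we can use (7) and (10) on $G\cap G'$, and Step 6 elsewhere. This gives

$$\mathbb E\|P\hat t\|_\rho^2\le C(\epsilon^2\beta_1+\mathcal E)=o(\mathcal R).$$

**Case 2.** Since $s\in\mathcal H$, dominated convergence gives $\beta_1/\lambda=\sum_ju_j(1-u_j)a_j^2/\mu_j\to0$. So $\mathcal E=o(\mathcal R)$ by (14), and Theorem 4.1 applies with $\omega=0$.

**Case 3.** By (13), (14) and Lemma C.2, $\beta_{q'}=O(A(\lambda))=O(\mathcal R)$ for every $q'>b/2$. If $b<2$, this gives $\mathcal E=o(\mathcal R)$. If $b\ge2$, then $s\in\mathcal H$ and the argument of case 2 gives the same conclusion.

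Place masses $a_j^2/A(\lambda)$, respectively $v_j/V(\lambda)$, at the points $y=\mu_j/\lambda$. By regular variation, these measures converge on compact subsets of $(0,\infty)$ to $by^{b-1}dy$ and $\theta y^{-\theta-1}dy$. Weight the first by $(1+y)^{-2q}$ and the second by $y/(1+y)$. The two dyadic bounds show that the weighted mass outside $[1/T',T']$ is then asymptotically negligible as $T'\to\infty$. So the weighted measures converge weakly on $[0,\infty]$, to limits without atoms. This gives $\mathcal R\sim c_AA(\lambda)+c_VV(\lambda)/M$. The variance part of this argument uses only (V).

Fix $q'\in(b/2,q)$, an integer $n\ge q$ and a small $\delta>0$. By (4), $h_\lambda=u^{-q'}(\phi_\lambda-\phi^{(n)})$ satisfies $|h_\lambda|\le Cu^{q-q'}$. It therefore converges uniformly outside the $\delta$-neighbourhood of $S$. Choose $h\in C^2$, vanishing near $0$ and bounded by $C$, such that $|h_\lambda-h|\le\delta$ outside that neighbourhood for all small $\lambda$. Choose $\chi\in C^2$ with values in $[0,2C]$, equal to $2C$ on the neighbourhood and supported within distance $2\delta$ of $S$.

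Then $\psi=\phi^{(n)}+u^{q'}h$ is $C^2$, and $|\phi_\lambda-\psi|\le\chi+\delta u^{q'}$. Theorem 4.1 gives

$$\limsup\frac{\mathbb E\|\hat s-\tilde s\|_\lambda^2}{\mathcal R}\le C\delta^2+C\limsup\frac{W(\chi)}{\mathcal R}.$$

The right-hand side tends to zero with $\delta$, because the limit measures have no atoms.

Finally, let $b>1$. Then

$$\lambda\,\mathbb E\|\tilde s-s\|_{\mathcal H}^2\ge c\Big[A(\lambda/T)+\frac{V(T\lambda)-V(2T\lambda)}M\Big]\ge c'\mathcal R,$$

while $\lambda\,\mathbb E\|\hat s-\tilde s\|_{\mathcal H}^2=o(\mathcal R)$. This proves the statement for the RKHS norm. ∎

## Appendix B. Details for Matérn Kernels

Both kernels satisfy $\|f\|_{\mathcal H}^2\ge(2\pi)^{-d}\int|k|^{2m}|\hat f|^2dk$ and $\|\nabla\Phi\|_{\mathcal H}\le\|\Phi\|_{H^{m+1}}$. Here and in B.1, a hat denotes the Fourier transform.

### B.1 Proof of Proposition 3.3

We prove a uniform version. Let $p_0$ satisfy (T). Let $\lambda\to0$, and let $p$ vary with $\lambda$ so that $\|\log(p/p_0)\|_{C^1}\to0$. We claim that, for every bounded $\Psi$ on $[0,\infty]$ with finitely many discontinuities,

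$$\lambda^\theta\sum_j\Psi(\mu_j/\lambda)(1-u_j)v_j\to\Lambda_{p_0}\theta\int_0^\infty\Psi(y)\frac{y^{-\theta}}{1+y}dy.\tag{15}$$

The proposition is the case $p=p_0$ and $\Psi=\mathbf 1_{y>1}(1+y)/y$.

**A pointwise limit.** First let $p=p_0$. Put

$$Q_\lambda(x)=\|L_\lambda^{-1/2}\xi_x\|_{\mathcal H}^2=\sup_f\frac{(\operatorname{div}f(x))^2}{\|f\|_\lambda^2},\qquad Q(x)=\frac1{(2\pi)^d}\int\frac{|k|^2\,dk}{p(x)+|k|^{2m}} .$$

We show that $\lambda^\theta Q_\lambda(x)\to Q(x)$.

For the lower bound, test with $f=(\nabla\Phi)((\cdot-x)/h)$, where $\Phi\in C_c^\infty$ and $h=\lambda^{1/(2m)}$. This gives

$$\liminf\lambda^\theta Q_\lambda(x)\ge\frac{(\Delta\Phi(0))^2}{(2\pi)^{-d}\int|k|^2(p(x)+|k|^{2m})|\hat\Phi|^2dk}.$$

Let $\Phi$ tend, in $H^{m+1}$, to the function with transform $(p(x)+|k|^{2m})^{-1}$. The ratio then tends to $Q(x)$.

For the upper bound, take an even $\chi\in C_c^\infty$ with $1-\hat\chi(k)=O(|k|^m)$ at $0$. Split $\operatorname{div}f$ into its convolution with $h^{-d}\chi(\cdot/h)$ and the remainder. Integrate by parts in the first piece and use the Fourier transform in the second. For every $h>0$, Cauchy–Schwarz gives

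$$Q_\lambda(x)\le h^{-d-2}\int\frac{|\nabla\chi(y)|^2}{p(x-hy)}dy+\frac{h^{2m-d-2}}{(2\pi)^d\lambda}\int|1-\hat\chi|^2|k|^{2-2m}dk.\tag{16}$$

With $h=\lambda^{1/(2m)}$, we get

$$\limsup\lambda^\theta Q_\lambda(x)\le(2\pi)^{-d}\int|k|^2\Big(\frac{\hat\chi^2}{p(x)}+\frac{(1-\hat\chi)^2}{|k|^{2m}}\Big)dk .$$

This expression equals $Q(x)$ at $\hat\chi=p(x)/(p(x)+|k|^{2m})$, and admissible functions $\chi$ approach that value. To see this, first modify $\hat\chi$ smoothly so that it equals $1$ near $0$ and has compact support. Then cut off the resulting Schwartz function $\chi$ and correct finitely many of its moments.

**Domination.** Fix an admissible $\chi$ supported in the unit ball. If $\lambda\le p_-(x)$, use (16) with $h=(\lambda/p_-(x))^{1/(2m)}$. Otherwise use $Q_\lambda\le C/\lambda$. In both cases $Q_\lambda\le C\lambda^{-\theta}p_-^{\theta-1}$.

The same argument, with $f(x)$ in place of $\operatorname{div}f(x)$, gives $\|L_\lambda^{-1/2}K_x\|^2\le C\lambda^{-\theta'}p_-^{\theta'-1}$, where $\theta'=d/(2m)<\theta$. By (T), the term $K_xs(x)$ is therefore negligible in $\mathcal D=\mathbb E\|L_\lambda^{-1/2}\eta_x\|_{\mathcal H}^2$. Since $p_-$ is bounded, (T) also permits dominated convergence, and

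$$\lambda^\theta\mathcal D\to\int pQ\,dx=\Lambda_{p_0}\frac{\pi\theta}{\sin\pi\theta}.$$

The same limit holds for varying $p$. Indeed, the density and the norm $\|\cdot\|_\lambda$ change by factors tending uniformly to $1$, and eventually $|s|\le|s_0|+1$.

**Karamata's argument.** Replacing $\lambda$ by $c\lambda$ in the last limit gives (15) for $\Psi_c=(1+y)/(c+y)$, for every $c>0$. Differentiating in $c$ at $c=1$ shows that the closed span of these functions contains all polynomials in $1/(1+y)$. It is therefore all of $C[0,\infty]$. So the positive measures in (15) converge weakly. Their limit has no atoms, and (15) follows. ∎

### B.2 Proof of Theorem 4.6

Write $\lambda=\lambda_*$ and $\Lambda=\Lambda_{p_0}$, and let $F_*(y)=(1-y^{-b/2})_+$ be Pinsker's filter. By the definition of $\lambda_*$,

$$\frac{\Lambda}{M\lambda^\theta}=\frac{(b+\theta)(b+2\theta)}{b\theta}R^2\lambda^b.\tag{17}$$

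**Upper bound.** Take a smooth $F$ with $F_*\le F\le1$, equal to $0$ near $0$ and to $1$ near $\infty$. Then $g_\lambda(\sigma)=F(\sigma/\lambda)/\sigma$ is a smooth regularizer. Consider any sequence $p\in\mathcal P_M$, and write $s=s_0+f$.

For $0<b<1$, expansion in eigenfunctions gives

$$\|f\|_{(b)}^2=\frac{\sin\pi b}\pi\int_0^\infty\tau^{-b-1}\inf_{h\in\mathcal H}\big(\|f-h\|_\rho^2+\tau\|h\|_{\mathcal H}^2\big)d\tau .$$

So $\|f\|_{(b)}^2\le e^{\delta_M}R^2$ when the norm is computed under $p$. Since $(1-F)^2\le y^{-b}$, the squared bias due to $f$ is at most $e^{\delta_M}R^2\lambda^b$.

Since $(1-F)^2\le C/(1+y)$, the variational formula (5) bounds the squared bias due to $s_0$ by $C$ times the value of $\beta_{1/2}$ under $p_0$. That value is $o(\lambda^b)$, because $\|s_0\|_{(b)}<\infty$ and $b<1$.

In the same way, $\beta_1=O(\lambda^b)$. By (15) and (17), $\mathcal D/M=O(\lambda^b)$. Also $\epsilon\to0$, because $b+\theta>1$. Hence $\mathcal E=o(\lambda^b)$, and Theorem 4.1 and (15) give

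$$\mathbb E_p\|\hat s-s\|_\rho^2\le(1+o(1))\Big(R^2\lambda^b+\frac\Lambda{M\lambda^\theta}\,\theta\int F^2y^{-\theta-1}dy\Big).$$

As $F\to F_*$, the factor $\theta\int F^2y^{-\theta-1}dy$ tends to $b^2/((b+\theta)(b+2\theta))$. By (17), the expression in parentheses then becomes $(1+b/\theta)R^2\lambda^b$.

**Lower bound: the prior.** Fix $\gamma\in(0,1/2)$; constants below may depend on it. Put $\Omega=\lambda^{-1/(2m)}$, so that $M\asymp\lambda^{-b}\Omega^{d+2}$.

Choose finitely many disjoint open cubes $I$ and numbers $p_I$ such that

$$p_I\le p_0\le(1+\gamma)p_I\ \text{ on }I,\qquad\sum_I|I|p_I^\theta\ge(1-\gamma)\int p_0^\theta .$$

Choose $\chi_I\in C_c^\infty(I)$ with $0\le\chi_I\le1$ and $\int\chi_I\ge(1-\gamma)|I|$.

On each cube take the real trigonometric orthonormal basis of $L^2(I)$. Keep the elements $T_i$ whose frequency $k_i$ satisfies

$$y_i:=p_I|k_i|^{-2m}/\lambda\in[1+\gamma,1/\gamma].$$

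The index $i$ runs over all cubes, and $I$ denotes the cube of $i$. There are $O(\Omega^d)$ indices, and $|k_i|\asymp\Omega$. Counting lattice points gives, for continuous positive $\Psi$,

$$\sum_i|k_i|^2\Psi(y_i)\sim\Lambda'\lambda^{-\theta}\,\theta\int_{1+\gamma}^{1/\gamma}\Psi(y)y^{-\theta-1}dy,\qquad(1-\gamma)\Lambda\le\Lambda'\le\Lambda.\tag{18}$$

Let $\vartheta_i\sim\mathcal N(0,\tau_i^2)$ be independent, with $\tau_i^2=(1-\gamma)^3(y_i^{b/2}-1)/M$. Put

$$\Phi_i=\chi_IT_i/\sqrt{p_I},\qquad\Phi=\sum_i\vartheta_i\Phi_i,\qquad p_\vartheta\propto p_0e^\Phi .$$

The score of $p_\vartheta$ is $s_\vartheta=s_0+\nabla\Phi$.

**The prior concentrates on $\mathcal P_M$.** The Fourier transform of $\Phi_i$ consists of two translates, by $\pm k_i$, of a fixed Schwartz function. So, uniformly in $i$,

$$\|\nabla\Phi_i\|_{L^2(p_0)}^2\le(1+\gamma+o(1))|k_i|^2,\qquad\|\nabla\Phi_i\|_{\mathcal H}^2\le(1+o(1))\frac{|k_i|^2}{\lambda y_i}.$$

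Hölder's inequality gives $\|f\|_{(b)}\le\|f\|_{L^2(p_0)}^{1-b}\|f\|_{\mathcal H}^b$. Moreover,

$$\theta\int_1^\infty(y^{b/2}-1)y^{-b-\theta-1}dy=\frac{b\theta}{(b+\theta)(b+2\theta)} .$$

With (17) and (18), we obtain, for large $M$,

$$\mathbb E\|\nabla\Phi\|_{(b)}^2=\sum_i\tau_i^2\|\nabla\Phi_i\|_{(b)}^2\le(1-\gamma)^2R^2 .$$

The Leibniz rule and interpolation give $\|\Phi\|_{H^a}\le C_a\Omega^a|\vartheta|$ for $a\ge0$. So $\|\nabla\Phi\|_{(b)}$ is a Lipschitz function of the standard Gaussian vector $(\vartheta_i/\tau_i)$, with squared constant at most $C\Omega^2\lambda^{-b}/M\le C\Omega^{-d}$. Gaussian concentration gives $\mathbb P(\|\nabla\Phi\|_{(b)}>R)\le e^{-c\Omega^d}$.

At each point, $\Phi$ and its first derivatives are centred Gaussian variables with variance $O(\Omega^{d+2}/M)=O(\lambda^b)$. When $\max_i|\vartheta_i|\le1$, these functions are $O(M)$-Lipschitz. A union bound over the indices $i$ and over a grid of mesh $M^{-2}$ shows that $\mathbb P(\|\Phi\|_{C^1}>\delta_M/2)$ decays faster than every power of $M$. The logarithm of the normalizing constant is at most $\|\Phi\|_\infty$ in absolute value. Hence $\mathbb P(p_\vartheta\notin\mathcal P_M)$ also decays faster than every power of $M$.

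**Reduction to the Bayes risk.** On $\mathcal P_M$ we have $p\ge e^{-\delta_M}p_0$, so it suffices to bound the $L^2(p_0)$ loss. All scores in the class lie in the unit ball of $L^2(p_0)$ around $s_0$, so we may project $\check s$ onto that ball. By Cauchy–Schwarz, the event $\{p_\vartheta\notin\mathcal P_M\}$ then contributes $o(\lambda^b)$ to the Bayes risk.

**The Bayes risk.** The fields $E_i=\mathbf 1_I\nabla T_i/|k_i|$ are orthonormal in $L^2(dx)$. Put $\ell_i(f)=\sqrt{p_I}\int f\cdot E_i\,dx$. Bessel's inequality gives

$$\|\check s-s_\vartheta\|_{L^2(p_0)}^2\ge\sum_i\ell_i(\check s-s_\vartheta)^2 .$$

The function $\ell_i(s_\vartheta)$ is affine in $\vartheta_i$. By integration by parts and $T_i^2\le2/|I|$, its slope is $|k_i|\int\chi_IT_i^2\ge(1-2\gamma)|k_i|$.

The Fisher information of the sample for $\vartheta_i$ is $M\operatorname{Var}_\vartheta(\Phi_i)$. The $\Phi_i$ are uniformly bounded, and $p_\vartheta\le e^{\delta_M}p_0$ on $\mathcal P_M$. So the prior mean of this information is at most $(1+\gamma+o(1))M$.

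Apply Lemma C.3 conditionally on the other coordinates, and then Jensen's inequality. For large $M$,

$$\mathbb E\,\ell_i(\check s-s_\vartheta)^2\ge\frac{(1-2\gamma)^2|k_i|^2}{(1+\gamma+o(1))M+\tau_i^{-2}}\ge(1-2\gamma)^2(1-\gamma)^3\,\frac{|k_i|^2F_*(y_i)}M .$$

Sum over $i$ using (18), let $M\to\infty$, and then let $\gamma\to0$. Since $\theta\int F_*y^{-\theta-1}dy=b/(b+2\theta)$, (17) shows that the minimax risk is at least $(1-o(1))\frac{b+\theta}\theta R^2\lambda^b$. ∎

## Appendix C. Technical Results

**Lemma C.1** (Tropp, 2015, Theorem 7.7.1; for Hilbert spaces, see Minsker, 2017). Let $X_i$ be finitely many independent, centred, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le a$. Suppose that $\sum_i\mathbb EX_i^2\preceq\Sigma$, with $\Sigma$ of trace class. For $\tau\ge\|\Sigma\|^{1/2}+a/3$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>\tau\Big)\le8\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{\tau^2/2}{\|\Sigma\|+a\tau/3}\Big).$$

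**Lemma C.2** (Potter's bound; Bingham et al., 1987, Theorem 1.5.6). Let $f$ be regularly varying at $0$ with index $a$, and let $\delta>0$. For all sufficiently small $\tau$ and $\tau'$,

$$f(\tau')/f(\tau)\le2\max\{(\tau'/\tau)^{a-\delta},(\tau'/\tau)^{a+\delta}\}.$$

**Lemma C.3** (van Trees inequality; see Gill and Levit, 1995). Consider a one-parameter exponential family with a bounded sufficient statistic and Fisher information $\mathcal I(\vartheta)$. Let $\vartheta\sim\mathcal N(0,\tau^2)$, and let $\ell$ be affine with slope $a$. Every estimator $\check\ell$ satisfies

$$\mathbb E(\check\ell-\ell(\vartheta))^2\ge\frac{a^2}{\mathbb E\,\mathcal I(\vartheta)+\tau^{-2}} .$$
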